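# The Worst-Case Price of Buying in Bulk in Realizable Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Labels are often cheaper in bulk, yet most active learners ask for them one at a time. We determine how many labels are needed, in the worst case, to run an arbitrary noise-free active learner in $k$ batches. Fix $k$ and the VC dimension $d$, and suppose the learner reaches error $\epsilon$ from $O(1/\epsilon)$ unlabeled examples and $O(\epsilon^{-\tau})$ labels, where $0<\tau<1$. We give an explicit exponent $\rho$ such that $O(\epsilon^{-\rho})$ labels in $k$ batches always suffice, and we construct problems that require $\Omega(\epsilon^{-\rho})$. In particular, $2\lceil d/\tau\rceil-1$ batches preserve the label bound up to a constant factor, and in general fewer do not.

As an application, suppose the disagreement coefficient is of order $\epsilon^{-\tau}$. We show that the exponent in Yang and Carbonell's bound for $k$-batch CAL is optimal among all algorithms when $d>k$, but is not optimal when $k$ is large relative to $d/\tau$. We also determine, up to a universal constant, the worst-case cost of batching under any sublinear cost function, in terms of the learner's label budget and the number of labelings of its pool.

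## 1 Introduction

A laboratory or a panel of annotators will usually answer a hundred questions for much less than a hundred times the price of one. A sequential active learner cannot use this discount, because each of its questions depends on the previous answer. To use it, the learner must ask some questions before it knows that it needs them. How many labels does this waste?

Yang and Carbonell [1] studied this question for the CAL algorithm [2]. In the realizable case, they showed that a $k$-batch version of CAL reaches error $\epsilon$ with

$$\tilde O\big(\epsilon^{-1/k}\,\theta(\epsilon)^{1-1/k}\big)\tag{1}$$

labels, for fixed $k$ and VC dimension $d$, where $\theta(\epsilon)$ is the disagreement coefficient. This is a weighted geometric mean of the passive bound $1/\epsilon$ and the sequential bound $\theta(\epsilon)$. If $\theta(\epsilon)=\epsilon^{-\tau}$, its exponent is

$$\nu_k(\tau)=\tau+(1-\tau)/k.$$

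They gave no lower bound, and they asked how other active learning methods degrade under batching and under sublinear costs.

We answer this question in the worst case over all methods, in the realizable setting. Consider a sequential learner that uses $O(1/\epsilon)$ unlabeled examples and $O(\epsilon^{-\tau})$ labels. Let $e=1$ if $k$ is even and $e=0$ if $k$ is odd. We show that the worst-case exponent for $k$ batches is

$$\rho_k(d,\tau)=\min\big\{1,\max\{\tau,\sigma\}\big\},\qquad \sigma=\min\left\{\frac{d+(k-1)\tau}{k},\ \frac{d+e\tau}{\lfloor k/2\rfloor+1}\right\}.\tag{2}$$

Our bounds match up to constant factors for $0<\tau<1$, and up to logarithmic factors for $\tau=0$. The geometric mean can err in either direction, as the case $d=2$, $\tau=1/2$ shows.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $\nu_k$ | 1 | 3/4 | 2/3 | 5/8 | 3/5 | 7/12 | 4/7 |
| $\rho_k$ | 1 | 1 | 1 | 5/6 | 2/3 | 5/8 | 1/2 |

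We then use the same tools to examine when (1) itself can be improved, and to treat general cost functions.

Earlier sharp tradeoffs concern particular classes. Black, Mazumdar, Saha and So [3] recently showed that batched CAL is optimal for general box partitions, where the tradeoff is again a geometric mean. Bshouty [4] proved lower bounds for learning formulas in parallel, and Gentile, Wang and Zhang [5] gave batch upper bounds under noise.

For arbitrary classes, suppose $Q$ sequential queries identify one of $M$ labelings. The halving technique of Moshkov [6], Hegedűs [7] and Hellerstein et al. [8], brought to active learning by Hanneke [9], then gives about $\log_2M$ batches of size $Q$. The tree layouts of Demaine, Iacono and Langerman [10] shrink the search by a factor of about $n/Q$ per block of $n$ nodes, which corresponds to the first term of $\sigma$. We use both ideas. We add that two batches can shrink the search by a factor of $n$, with no loss in $Q$, and that no algorithm does better than the resulting combination. The lower bound hashes a pointer-chasing tree (see [11]) into a small domain without letting its VC dimension exceed $d$.

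## 2 Definitions and Notation

Let $\mathbb C$ be a class of classifiers $h:\mathcal X\to\{-1,+1\}$ with VC dimension at most $d\ge1$. The unlabeled examples $X_1,X_2,\ldots$ are independent with distribution $\mathcal D_X$. They are labeled by a target $h^*\in\mathbb C$, and $\mathrm{er}(h)=\mathcal D_X(h\ne h^*)$. An algorithm *$(\epsilon,\delta)$-learns* the problem $(\mathbb C,\mathcal D_X)$ if, for every target, it returns $\hat h$ with $\mathrm{er}(\hat h)\le\epsilon$ with probability at least $1-\delta$.

A *$k$-batch algorithm* requests labels in at most $k$ rounds. Its *budget* is a hard limit on the total number of labels. Our lower bounds allow it to be randomized and improper, to know $\mathcal D_X$, to use unlimited unlabeled data, and to choose batch sizes adaptively. We do not consider running time.

**Definition 2.1.** *An $(N,Q)$-learner is a sequential algorithm that examines only the pool $X_1,\ldots,X_N$ and requests at most $Q\ge1$ labels. A batch algorithm simulates it if the two return the same classifier for every pool, every target and every setting of the learner's random bits.*

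We write $M$ for an upper bound on the number of labelings of the pool by $\mathbb C$. By Sauer's lemma, we may take $M=(N+1)^d$.

For $\mathcal H\subseteq\mathbb C$, let $\mathrm{DIS}(\mathcal H)$ be the set of points on which two members of $\mathcal H$ differ. Let $\mathrm B(h,r)=\{g\in\mathbb C:\mathcal D_X(g\ne h)\le r\}$.

**Definition 2.2.** [12] *The disagreement coefficient of $h^*$ is* $\theta(\epsilon)=\sup_{r>\epsilon}\mathcal D_X(\mathrm{DIS}(\mathrm B(h^*,r)))/r$.

In Sections 3–5, the parameters $d,k,\tau$ and $\delta\in(0,1/2]$ are fixed, and $\epsilon$ is sufficiently small. Implicit constants may depend on the fixed parameters, and $\tilde O$ also hides powers of $\log(1/\epsilon)$. The hard problems may depend on $\epsilon$.

Finally, write $k=2p+e+1$, where $p=\lfloor(k-1)/2\rfloor$, and define

$$G_k(n,Q)=n\Big(\frac nQ\Big)^{e}\max\Big\{n,\frac{n^2}{Q^2}\Big\}^{p}=\max\Big\{\frac{n^k}{Q^{k-1}},\ \frac{n^{\lfloor k/2\rfloor+1}}{Q^{e}}\Big\}.$$

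This function increases in $n$ and does not increase in $Q$. It satisfies

$$G_k(\epsilon^{-\sigma},\epsilon^{-\tau})=\epsilon^{-d},\qquad G_k(\gamma n,Q)\le\gamma\, G_k(n,Q)\quad\text{for }0<\gamma\le1.\tag{3}$$

## 3 Buying in Bulk for an Arbitrary Learner: k-batch Simulation

Once its pool and random bits are fixed, an $(N,Q)$-learner is a binary decision tree of depth at most $Q$. Internal nodes carry pool points, and leaves carry classifiers. An answer sequence on which the learner is undefined ends in an arbitrary leaf. Thus every labeling of the pool, realizable or not, follows a path to a leaf. To simulate the learner, it suffices to find the target's leaf.

We maintain a set $V$ of labelings that contains the target's, and shrink it with the following subroutines.

---

Subroutine: Split($V,T$)
1. Start with the partition $\{V\}$ and no marked points
2. While there are a cell $W$ and a pool point $x$ such that each label of $x$ is given by more than $T$ members of $W$, mark $x$ and replace $W$ by these two parts
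3. Request the labels of the marked points, and return the target's cell

Subroutine: Split-and-Verify
1. $W\leftarrow$ Split($V,|V|/n$)
2. Let $g$ be the pointwise majority vote of $W$, with ties broken arbitrarily
3. Request the labels of the points on the path of $g$
4. $V\leftarrow$ the members of $W$ consistent with the answers

Subroutine: Explore
1. Request the labels of the points at all internal nodes reached by more than $Q|V|/n$ members of $V$
2. $V\leftarrow$ the members of $V$ consistent with the answers

---

The main algorithm halts early, and returns the learner's output, if it ever knows all the labels on the target's path.

---

Algorithm: $k$-batch Simulation($n$)
1. $V\leftarrow$ all labelings of the pool by $\mathbb C$
2. If $n\ge Q^2$, run Explore $k-1$ times. Otherwise, run Split-and-Verify $p$ times and Explore $e$ times
3. Run Split($V,0$), and return the learner's output on the one labeling that remains

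---

**Theorem 3.1.** *In the realizable case, if $n\ge Q$ and $G_k(n,Q)\ge M$, then $k$-batch Simulation($n$) simulates the given $(N,Q)$-learner with at most $k$ batches of at most $n$ labels each. In particular, if $N=O(1/\epsilon)$ and $Q=O(\epsilon^{-\tau})$ with $0\le\tau<1$, the learner can be simulated in $k$ batches with $O(\epsilon^{-\rho_k(d,\tau)})$ labels. The same holds with $\tilde O$ in place of $O$ throughout.*

*Proof.* First consider Split. Once a split has occurred, every cell has size greater than $T$ and at least $1$. Each split adds one cell, so fewer than $|V|/\max\{T,1\}$ points are marked. Their labels identify the target's cell $W$, by following the splits in order. By the stopping rule, the minority label at any pool point is given by at most $T$ members of $W$.

Split-and-Verify therefore uses two batches, of sizes at most $n$ and $Q\le n$. If all answers in the second batch agree with $g$, the target follows the path of $g$, and we halt. Otherwise the target differs from the majority vote at a requested point, and at most $|V|/n$ labelings remain.

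In Explore, distinct nodes of the same depth are reached by disjoint subsets of $V$. So fewer than $n/Q$ nodes are selected at each of the depths $0,\ldots,Q-1$, and the batch has size at most $n$. If we do not halt, the target's path has a first unselected internal node. Every labeling consistent with the answers reaches this node, so at most $Q|V|/n$ labelings remain.

Step 2 thus uses at most $k-1$ batches. Unless we halt, it divides $|V|$ by at least $G_k(n,Q)/n$, which leaves $|V|\le n$. Step 3 then requests fewer than $n$ labels and returns a single labeling.

For the second claim, take $M=(N+1)^d$ and $n=C\epsilon^{-\max\{\tau,\sigma\}}$. By (3), the hypotheses hold when $C$ is a large constant, or a large power of $\log(1/\epsilon)$ in the $\tilde O$ case. If $\sigma>1$, request the whole pool in one batch instead. $\square$

With $T=0$, Split is the usual proof of Bondy's theorem [13]. The verification of a majority vote comes from [6, 7, 8]. On its own, a failed verification only guarantees that $V$ is halved. The preceding split makes every vote lopsided, so that any failure divides $|V|$ by $n$.

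For $0<\tau<1$, the first term of $\sigma$ always exceeds $\tau$, and the second is at most $\tau$ exactly when $d\le(p+1)\tau$. Hence

$$\rho_k(d,\tau)=\tau\quad\Longleftrightarrow\quad k\ge2\lceil d/\tau\rceil-1.\tag{4}$$

## 4 The Limits of Buying in Bulk: Hashed Trees

One might suspect that the factor $d$ and the dependence on parity in (2) are artifacts of the simulation. We now show that both are unavoidable.

**Theorem 4.1.** *Fix $d,k\ge1$ and $0<\tau<1$, and let $\rho=\rho_k(d,\tau)$. For every small $\epsilon$, there is a class of VC dimension at most $d$, with the uniform distribution on a finite set, such that:*

*(a) some $(N,Q)$-learner $(\epsilon,\delta)$-learns it, with $N=O(1/\epsilon)$ and $Q=O(\epsilon^{-\tau})$;*

*(b) every $k$-batch algorithm that $(\epsilon,1/2)$-learns it has budget $\Omega(\epsilon^{-\rho})$.*

*For $\tau=0$, the same holds with $N=O(\epsilon^{-1}\log\log(1/\epsilon))$, $Q=O(\log(1/\epsilon))$, and budget $\Omega\big(\epsilon^{-\min\{1,d/k\}}/\log^{2d+1}(1/\epsilon)\big)$.*

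The examples are built from rooted trees with levels $0,\ldots,\ell$, in which every node of level $i-1$ has $b_i\ge2$ children. For a leaf $z$, let $z_i$ be its ancestor at level $i$. A *placement* $\phi$ maps the nodes of each level $i\ge1$ into a finite set $\mathcal X_i$. These sets are disjoint, and their union is $\mathcal X$. The classifier $h_z$ is positive exactly on $\phi(z_1),\ldots,\phi(z_\ell)$.

We also fix *checkpoints* $0=t_0\le t_1\le\cdots\le t_k=\ell-1$. The intention is that batch $j$ should reveal nothing below level $t_j$. For a uniformly random leaf $z$ and $x\in\mathcal X_i$, put

$$\mu_j(x)=\mathbb P\big(\phi(z_i)=x\mid z_{t_{j-1}}\big),\qquad \chi=\sum_{j=1}^k\sum_{i>t_j}\mathbb E\sum_{x\in\mathcal X_i}\mu_j(x)^2.$$

The $(j,i)$ term of $\chi$ is the probability that two independent uniform level-$i$ descendants of $z_{t_{j-1}}$ are placed at the same point.

**Lemma 4.2.** *Suppose $b_\ell\ge8$ and every point of $\mathcal X$ has mass greater than $\epsilon$. Let $\mathcal G$ contain at least $3/4$ of the leaves, and suppose the classifiers $h_z$, $z\in\mathcal G$, are distinct. Then any $k$-batch algorithm that $(\epsilon,1/2)$-learns $\{h_z:z\in\mathcal G\}$ has budget $n\ge1/(16\chi)$.*

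*Proof.* Error at most $\epsilon$ means $\hat h=h_z$. Draw $z$ uniformly from all leaves, and call a run successful if $z\in\mathcal G$ and $\hat h=h_z$. This has probability at least $3/8$. The unlabeled data and random bits are independent of $z$, so we can fix them while preserving this bound. We may assume that the algorithm respects its limits on labels and batches for all answer sequences, by stopping it otherwise.

In the *censored run*, batch $j$ is answered as if the only positive points were $\phi(z_1),\ldots,\phi(z_{t_j})$. The $j$th batch $A_j$ of this run is a function of $z_{t_{j-1}}$, and the output is a function of $z_{\ell-1}$. At most one child of $z_{\ell-1}$ belongs to $\mathcal G$ and has this output as its classifier. So the censored run succeeds with probability at most $1/8$.

By induction on $j$, the real and censored runs coincide unless $\phi(z_i)\in A_j$ for some $j$ and some $i>t_j$. This event has probability at most

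$$\mathbb E\sum_{j=1}^k\sum_{i>t_j}\sum_{x\in A_j\cap\mathcal X_i}\mu_j(x)\le\Big(\mathbb E\sum_{j=1}^k|A_j|\Big)^{1/2}\chi^{1/2}\le\sqrt{n\chi},$$

by the Cauchy–Schwarz inequality. Hence $3/8\le1/8+\sqrt{n\chi}$. $\square$

To make $\chi$ small, each batch should face at least $m$ possibilities. A tree with $m^k$ leaves would achieve this, but we can use far fewer. The last level that defeats one batch can also serve as the first level that obstructs the next.

**Lemma 4.3.** *Let $q\ge2$ be an integer and let $m>q$. There is a tree with checkpoints such that $b_\ell=8$, $b_i\le q$ for $i<\ell$, and $\ell\le k(2+\log_qm)$. It has at most $8^kG_k(m,q)$ leaves, and for each $j$, every node of level $t_{j-1}$ has at least $m$ descendants at level $t_j+1$.*

*Proof.* Let $s_0=1$ and $s_k=8$. For $0<j<k$, let $s_j=q$ if $j$ is odd, and $s_j=\min\{q,\lceil m/q\rceil\}$ if $j$ is even. Then $s_{j-1}s_j\le8m$ for all $j$.

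The levels form $k$ consecutive blocks. For block $j$, let $x=m/(s_{j-1}s_j)$. If $x>1$, the block begins with $a=\lceil\log_qx\rceil$ levels, with branching numbers $q,\ldots,q,\lceil x/q^{a-1}\rceil$. Their product $f_j$ lies in $[x,2x]$. If $x\le1$, there are no such levels, and $f_j=1$. In either case the block ends with one level of branching $s_j$, whose index we call $t_j+1$.

Each block has at most $2+\log_qm$ levels. A node of level $t_{j-1}$ has $s_{j-1}f_js_j\in[m,8m]$ descendants at level $t_j+1$. Among $1,\ldots,k-1$ there are $p+e$ odd indices and $p$ even ones. So the number of leaves is

$$\prod_{j=1}^kf_js_j\le\frac{(8m)^k}{s_1\cdots s_{k-1}}\le\frac{(8m)^k}{q^e\min\{q^2,m\}^p}=8^kG_k(m,q).\qquad\square$$

It remains to fit a tree with about $\epsilon^{-d}$ leaves into about $1/\epsilon$ points.

*Proof of Theorem 4.1.* Let $q=\max\{2,\lceil\epsilon^{-\tau}\rceil\}$.

First suppose $\rho=\tau$, which forces $\tau>0$. We use the standard example of the singletons on $q$ equally likely points (see [14]). A pool of size $O(q)$ contains the positive point with probability at least $1-\delta$, and then $q$ labels find it. A deterministic algorithm with budget $n$ identifies at most $n+1$ targets: those it requests when all answers are negative, and one more. Since $1/q>\epsilon$, averaging gives $n+1\ge q/2$ for any algorithm that $(\epsilon,1/2)$-learns.

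Now suppose $\rho>\tau$, so that $\rho\le\sigma$. Set

$$L=k\Big(2+\log_q\frac1\epsilon\Big),\qquad K=\Big\lfloor\frac1{2L\epsilon}\Big\rfloor,\qquad \gamma=\frac1{32\cdot8^k(2L)^{2d}},\qquad m=\gamma\epsilon^{-\rho}.$$

Here $L=O(1)$ if $\tau>0$, and $L=O(\log(1/\epsilon))$ if $\tau=0$. For small $\epsilon$, we have $K\ge1/(4L\epsilon)$ and $q<m\le K$. The tree of Lemma 4.3 has depth $\ell\le L$ and, by (3), at most $8^k\gamma\epsilon^{-d}$ leaves.

Let $\mathcal X_i=\{i\}\times\{1,\ldots,K\}$, and let $\mathcal D_X$ be uniform on $\mathcal X$. Each point has mass at least $2\epsilon$. Place every node of level $i$ independently and uniformly in $\mathcal X_i$. Call a leaf $z$ *bad* if either of the following holds.

1. For some $i$, a sibling of $z_i$ is placed at $\phi(z_i)$.
2. For some leaf $z'$, there are $d$ levels $i$ at which $z'_i\ne z_i$ but $\phi(z'_i)=\phi(z_i)$.

For a fixed $z$, the first event has probability at most $(Lq+8)/K=o(1)$. By a union bound over $z'$ and the levels, the second has probability at most

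$$8^k\gamma\epsilon^{-d}(L/K)^d\le8^k\gamma(2L)^{2d}=1/32.$$

So the expected fraction of bad leaves is at most $1/16$.

For $i>t_j$, two independent level-$i$ descendants of $z_{t_{j-1}}$ are equal with probability at most $1/m$. If they differ, they share a point with probability $1/K\le1/m$. Thus $\mathbb E_\phi\chi\le2kL/m$. By Markov's inequality, with probability at least $1-\frac14-\frac12>0$, at most a quarter of the leaves are bad and $\chi\le4kL/m$. Fix such a placement. Let $\mathcal G$ be the set of leaves that are not bad, and let $\mathbb C=\{h_z:z\in\mathcal G\}$.

Suppose $\mathbb C$ shatters $d+1$ points. Some $h_z\in\mathbb C$ is positive on all of them, so they are $\phi(z_{i_0}),\ldots,\phi(z_{i_d})$ with $i_0<\cdots<i_d$. Some $h_{z'}$ is negative on the first and positive on the rest. Then $z'_{i_0}\ne z_{i_0}$, and so $z'_i\ne z_i$ for all $i\ge i_0$. But $\phi(z'_i)=\phi(z_i)$ for $i=i_1,\ldots,i_d$. This makes $z$ bad, a contradiction. Hence the VC dimension is at most $d$.

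For (a), let the target be $h_z$. A pool of size $\lceil\epsilon^{-1}\ln(L/\delta)\rceil$ contains all $\ell$ positive points with probability at least $1-\delta$. Knowing $z_{i-1}$, the learner requests one copy of $\phi(v)$ for each child $v$ whose point occurs in the pool. Since $z$ is not bad, $z_i$ is the only child whose point is positive. The learner therefore finds $z$ with at most $Lq+8$ labels.

For (b), two leaves of $\mathcal G$ have different classifiers, because their first differing ancestors are siblings and so have different points. Lemma 4.2 gives

$$n\ge m/(64kL)=\Omega(\epsilon^{-\rho}/L^{2d+1}).\qquad\square$$

Together with (4), this shows that $2\lceil d/\tau\rceil-1$ is the exact number of batches needed to preserve the label bound in general. The case $\tau=0$, $k=d$ gives a class of VC dimension at most $d$ on which sequential learning saves exponentially over passive learning, while $d$ batches save at most logarithmic factors.

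## 5 Batch Mode Active Learning with a Given Disagreement Coefficient

A bound on $\theta(\epsilon)$ says more than that some sequential learner does well, so Theorem 4.1 does not decide whether (1) is optimal. We now address this directly.

**Theorem 5.1.** *Fix $k\ge1$ and $0<\tau<1$, and consider realizable problems in which every target has $\theta(\epsilon)=O(\epsilon^{-\tau})$.*

*(a) Every such problem of VC dimension at most $d$ can be $(\epsilon,\delta)$-learned in $k$ batches with $\tilde O(\epsilon^{-\min\{\nu_k(\tau),\,\rho_k(d,\tau)\}})$ labels.*

*(b) Some such problem of VC dimension $1$ requires $\Omega(\epsilon^{-\rho_k(1,\tau)})$ labels in $k$ batches.*

*(c) Some such problem of VC dimension at most $k+1$ requires $\Omega(\epsilon^{-\nu_k(\tau)})$ labels in $k$ batches.*

*Proof.* For (a), the exponent $\nu_k(\tau)$ comes from (1). For the other exponent we use two known facts, each holding with probability at least $1-\delta/2$. CAL reaches error $\epsilon$ with a budget $Q=O(\lambda\log(1/\epsilon))$ [12], where

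$$\lambda=\theta(\epsilon)\big(d\log\theta(\epsilon)+\log(\log(1/\epsilon)/\delta)\big).\tag{5}$$

Also, for some $N=O(\epsilon^{-1}(d\log(1/\epsilon)+\log(1/\delta)))$, every member of $\mathbb C$ consistent with the first $N$ examples has error at most $\epsilon$ [15].

Stop CAL when it has requested $Q$ labels or processed $N$ examples. Its output is consistent with all processed examples, since it skips only labels that are already determined. So in either case one of the two facts applies. This is an $(N,Q)$-learner with $N=\tilde O(1/\epsilon)$ and $Q=\tilde O(\epsilon^{-\tau})$, and Theorem 3.1 gives (a).

For (b) and (c), we keep all leaves of a tree, and spread mass $1/\ell$ uniformly over each $\mathcal X_i$. Both placements will have the following two properties.

- Siblings have distinct points. In particular, all the classifiers are distinct.
- For $i'\ge i$, the level-$i'$ descendants of any node of level $i-1$ occupy at most a fraction $b_i/|\mathcal X_i|$ of $\mathcal X_{i'}$.

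These imply $\theta(\epsilon)\le\ell\max_ib_i$. Indeed, suppose $\mathrm B(h_z,r)$ has more than one member, and let $i$ be the first level at which the leaf of some member departs from $z$. That member is negative on $\phi(z_i)$, so $r\ge1/(\ell|\mathcal X_i|)$. All members descend from $z_{i-1}$, so their disagreement region has mass at most $b_i/|\mathcal X_i|\le\ell b_ir$.

For (b), let $\rho=\rho_k(1,\tau)$, and take $q$ and $L=O(1)$ as in the proof of Theorem 4.1. If $\rho=\tau$, the singletons suffice, since they have $\theta(\epsilon)\le q$. Otherwise apply Lemma 4.3 with $m=\epsilon^{-\rho}/(2\cdot8^kL)$, and let each node be its own point. Both properties hold. No leaf is bad for $d=1$, so the VC dimension is $1$. By (3) there are at most $1/(2L\epsilon)$ leaves, so every point has mass at least $2\epsilon$. Finally $\chi\le kL/m$, and Lemma 4.2 gives (b).

Before proving (c), we compare the two terms of $\sigma$ when $d=1$. The first is $\nu=\nu_k(\tau)\in(\tau,1]$. The second is $(1+e\tau)/(k-p)$, which is at least $\nu$ exactly when $p\nu\ge2p\tau$. Thus

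$$\rho_k(1,\tau)=\nu_k(\tau)\quad\Longleftrightarrow\quad k\le2\ \text{ or }\ \tau\le1/(k+1),\tag{6}$$

and otherwise $\rho_k(1,\tau)<\nu_k(\tau)$.

By (b), we may therefore assume $\tau>1/(k+1)$ in (c). Let $\ell=k+1$, $t_j=j$, and

$$R=\big\lfloor(\epsilon^{\tau-1}/(4\ell))^{1/k}\big\rfloor\le\epsilon^{-\tau}.$$

Choose a multiple $q$ of $R$ in $[\epsilon^{-\tau},2\epsilon^{-\tau}]$. Take the complete $q$-ary tree of depth $\ell$, and place its nodes by

$$\phi(a_1,\ldots,a_i)=(i,\ a_1\bmod R,\ \ldots,\ a_{i-1}\bmod R,\ a_i).$$

Let $\mathcal X_i$ be the image of level $i$, so $|\mathcal X_i|=qR^{i-1}$. Siblings have distinct points. A node of level $i-1$ fixes $i-1$ residues, so its descendants occupy a fraction $R^{1-i}=q/|\mathcal X_i|$ of each later set. Both properties therefore hold.

Every point has mass at least $1/(\ell qR^k)\ge2\epsilon$. Each classifier has $k+1$ positive points, which bounds the VC dimension. For $i>j$, the point $\phi(z_i)$ is conditionally uniform on $qR^{i-j}\ge qR$ points given $z_{j-1}$. Hence $\chi\le k\ell/(qR)$, and Lemma 4.2 gives $n=\Omega(qR)=\Omega(\epsilon^{-\nu_k(\tau)})$. $\square$

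So no algorithm improves the exponent in (1) if $k\le2$, or $\tau\le1/(k+1)$, or $d>k$. For $d=1$, the optimal exponent is always $\rho_k(1,\tau)$, and (6) says exactly when this improves on (1). For example, with $d=1$, three batches and $\theta(\epsilon)\approx\epsilon^{-1/2}$, the bound (1) is about $\epsilon^{-2/3}$, while the optimum is about $\epsilon^{-1/2}$.

For every $d$, the optimal exponent equals $\tau$ once $k\ge2\lceil d/\tau\rceil-1$. The exponent in (1) does not reach $\tau$ for any fixed $k$.

## 6 Cost-Adaptive Simulation

We now leave the number of batches free, and charge $c(m)$ for a batch of $m$ labels. Following [1], we assume that $c:[1,\infty)\to(0,\infty)$ is nondecreasing and that $c(\alpha x)\le\alpha c(x)$ for $\alpha,x\ge1$. We call such a function *sublinear*. The additional smoothness condition of [1] is not needed. Define

$$\Gamma_c(M,Q)=\min_{k\ge1}\ k\,c\big(M^{1/k}+Q/k\big),$$

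where $k$ ranges over the integers. The following algorithm combines Split-and-Verify with the cost-doubling schedule of [1].

---

Algorithm: Cost-Adaptive Simulation($k$)
1. $V\leftarrow$ all labelings of the pool by $\mathbb C$, and $u\leftarrow$ the root of the learner's tree
2. While $|V|>1$ and $u$ is not a leaf, repeat Steps 3–6
3. $\quad W\leftarrow$ Split($V,|V|M^{-1/k}$), and $g\leftarrow$ the majority vote of $W$
4. $\quad$List the points on the path that $g$ follows from $u$
5. $\quad$For $i=0,1,\ldots$, request the longest next segment of the list that costs at most $2^ic(1)$, until an answer contradicts $g$ or the list ends
6. $\quad$Move $u$ along the answers, to just past the first contradiction or to the leaf if there is none; let $V$ be the members of $W$ consistent with the answers
7. Return the learner's output on any member of $V$

---

**Theorem 6.1.** *In the realizable case:*

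*(a) For every sublinear $c$, any $(N,Q)$-learner can be simulated at total cost at most $9\,\Gamma_c(M,Q)$.*

*(b) Let $M\ge2$ and $Q$ be integers with $\log_2M\le Q\le M$, and let $\epsilon<1/(2M)$. There is a problem with VC dimension $1$ and at most $M$ classifiers that is $(\epsilon,\delta)$-learned by an $(O(M\log(M/\delta)),Q)$-learner. For every sublinear $c$, any algorithm that $(\epsilon,1/4)$-learns this problem needs a cost budget of at least $\Gamma_c(M,Q)/60$.*

*Proof.* For (a), take the minimizing $k$, and let $y=M^{1/k}+Q/k$. The target stays in $V$, and all members of $V$ reach $u$, so the output is correct. Each iteration either reaches a leaf or divides $|V|$ by at least $M^{1/k}$. So there are at most $k$ iterations, and their splits cost at most $kc(y)$ in total.

Suppose iteration $j$ moves $u$ down $w_j\ge1$ levels, and its last segment has index $i$. If $i=0$, Step 5 costs at most $c(1)\le c(w_j)$. If $i\ge1$, segment $i-1$ was shorter than $w_j$ and could not be extended within its allowance. Then $c(w_j)>2^{i-1}c(1)$, and Step 5 costs at most $2^{i+1}c(1)\le4c(w_j)$. Since $\sum_jw_j\le Q$,

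$$\sum_j4c(w_j)\le4\sum_j(1+w_j/y)\,c(y)\le8kc(y).$$

This proves (a).

For (b), let $b$ be the largest integer in $[2,M]$ with $(b-1)\lfloor\log_bM\rfloor\le Q$. The value $2$ qualifies. Let $\ell=\lfloor\log_bM\rfloor$, so that $b^\ell\le M\le b^{2\ell}$. We have $Q\le b\ell$, by maximality if $b<M$ and by $Q\le M$ if $b=M$.

Take the complete $b$-ary tree of depth $\ell$, with each non-root node as its own point. The classifiers $h_z$ form a class of VC dimension $1$. Put the uniform distribution on the points, of which there are at most $2b^\ell$. Error at most $\epsilon$ then means exact identification. A pool of size $O(M\log(M/\delta))$ contains every point with probability at least $1-\delta$. In that case $b-1$ requests per level find the target, for a total of at most $Q$.

Let $\kappa$ be the minimum of $c(m)/\log_bm$ over integers $m\in[b,b^{2\ell}]$. We claim that, for any node $v$ at height $a$ above the leaves, a deterministic strategy with cost budget $C$ identifies at most

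$$(b/2)^a\exp(3C/\kappa)$$

of the leaves below $v$.

We use induction on the maximum number of batches, which is finite because $c(1)>0$. With no batches, at most one leaf is identified. Otherwise, suppose the first batch contains $m$ distinct proper descendants of $v$. If $m=0$, all leaves below $v$ give the same answers, and the inductive hypothesis applies directly.

If $m\ge1$, the batch costs at least $c(m)$. Group the leaves below $v$ by the deepest of these $m$ nodes on their path, using $v$ itself if there is none. Leaves in the same group give the same answers. Applying the inductive hypothesis to each group, the number of identified leaves is at most

$$(b/2)^a\,S\,\exp\big(3(C-c(m))/\kappa\big),\qquad S=1+\sum_{v'}(2/b)^{\mathrm{dist}(v,v')},$$

where $v'$ ranges over the $m$ nodes. It remains to show that $\ln S\le3c(m)/\kappa$.

If $m\le b$, sublinearity gives $\ln S\le2m/b\le2c(m)/c(b)\le2c(m)/\kappa$. If $m>b$, let $A=\lceil\log_bm\rceil$. There are at most $b^i$ descendants at distance $i$, so

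$$S\le\sum_{i=0}^{A-1}2^i+m(2/b)^A\le2^{A+1}.$$

Since $m\le2b^\ell\le b^{2\ell}$, we get $\ln S\le3\log_bm\le3c(m)/\kappa$. This proves the claim.

Apply the claim at the root, and average over the unlabeled data and random bits. We obtain $3/4\le2^{-\ell}\exp(3C/\kappa)$, and therefore $C\ge\ell\kappa\ln(3/2)/3$.

Finally, let $m=b^x$ attain $\kappa$, where $1\le x\le2\ell$, and set $k=\lceil2\ell/x\rceil\le4\ell/x$. Then $M^{1/k}\le m$ and $Q/k\le bx/2\le m$. Hence $\Gamma_c(M,Q)\le kc(2m)\le8\ell\kappa$. Since $\ln(3/2)/24>1/60$, this proves (b). $\square$

The same example is hardest, up to a constant, for all cost functions at once.

For comparison, Cost-Adaptive CAL has the cost bound $O(c(\lambda)\log(1/\epsilon))$, with $\lambda$ as in (5) [1, Theorem 5.1]. Fix $d$ and $\delta$, and apply part (a) to the stopped version of CAL. Bounding $\Gamma_c$ by its term at $k=\lceil\log M/\log\lambda\rceil$ gives the cost

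$$O\left(\frac{c(\lambda\log\lambda)}{\log\lambda}\,\log\frac1\epsilon\right).$$

By sublinearity, this is never of larger order. When $\theta(\epsilon)$ is a positive power of $1/\epsilon$, it is $O(c(\lambda\log(1/\epsilon)))$, the price of buying CAL's whole label budget in one batch. Unlike Cost-Adaptive CAL, the simulation must be given $\epsilon$ and a bound on $\theta(\epsilon)$.

## 7 Conclusions

In the realizable case, two operations determine the worst-case price of batching a learner that uses $Q$ labels. One batch of size $n\ge Q$ divides the number of candidate labelings by $n/Q$, and two such batches divide it by $n$. For fixed VC dimension and a fixed number of batches, hashed trees show that nothing does better. The same ideas give the worst-case cost under every sublinear price, and they identify regimes in which the exponent for $k$-batch CAL is optimal and others in which it is not.

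Two questions remain. When only the disagreement coefficient is given, Theorem 5.1 leaves a gap for $2\le d\le k$, $\tau>1/(k+1)$ and $3\le k<2\lceil d/\tau\rceil-1$. Also, our simulations enumerate up to $(N+1)^d$ labelings, and we do not know which natural classes admit the same tradeoffs in time polynomial in $d$.
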